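\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ph}{\hat p}
\newcommand{\Th}{\hat T}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{cor}[equation]{Corollary}

\title{Context Tree Selection: The Critical Penalty Against Over-estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garivier and Leonardi bounded the probability that the penalized maximum likelihood
estimator over-estimates the context tree of a stationary process on a finite alphabet $A$.
For sample size $n$ and penalty $\delta$ per leaf, their bound has order
$n^2e^{-\delta/|A|^2}\delta\log n$. We replace it by $n\,\delta^{|A|/2+1}e^{-\delta}\log\delta$,
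uniformly in time and with no condition on mixing or depth. We also show that the new bound
is attained up to a power of $\log\delta$. The critical penalty is therefore
$\log n+(|A|/2+1)\log\log n$ for the worst-case probability of over-estimation. For almost
sure statements it is $\log n+(|A|/2+2)\log\log n$. In particular, the unrestricted BIC tree is
eventually included in the true tree of every stationary process if and only if $|A|\ge4$.
\end{abstract}

\noindent\emph{Keywords:} penalized maximum likelihood, variable length Markov chains,
Bayesian information criterion, minimal penalty, deviation inequalities.

\section{Introduction}

The context tree of a process, a notion due to Rissanen \cite{rissanen}, records how far back
one has to look along each past in order to predict the next symbol. It is usually estimated
by the algorithm Context \cite{rissanen,bw} or by penalized maximum likelihood (PML)
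\cite{ct}. The branches of the estimate are read as evidence of dependence. One therefore
wants a guarantee that all of them belong to the true tree $T_0$, under as few assumptions as
possible.

Much of the theory is asymptotic. Csisz\'ar and Talata \cite{ct} proved that the Bayesian
information criterion (BIC), applied to trees of height $o(\log n)$, eventually recovers every
fixed truncation of $T_0$. The restriction on the height was removed in \cite{garivier06} for
finite trees and in \cite{td} for stationary ergodic processes. For the order of a fixed Markov
chain, van Handel \cite{vh} showed that a penalty of order $\log\log n$ suffices under a
logarithmic cutoff. These results are not uniform in the process, and when $T_0$ is infinite
they do not control the whole estimated tree.

Finite-sample bounds under mixing conditions appear in \cite{gal-leo,leonardi}. Garivier and
Leonardi \cite{gl} removed these conditions for over-estimation. They proved that the PML tree
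$\Th_n$ with penalty $\delta$ per leaf satisfies
\begin{equation}\label{eq:gl}
\P(\Th_n\npreceq T_0)\le e\,(\delta\log n+|A|^2)\,n^2\exp(-\delta/|A|^2),
\end{equation}
and that the same holds for the algorithm Context. The right-hand side is below one only if
$\delta>2|A|^2\log n$, which excludes BIC on every alphabet. The underlying deviation
inequalities were developed in \cite{garivier13}, and Gallo and Leonardi \cite{gallo} obtained
a distribution-free lower confidence bound for $T_0$ from a different estimator. Inequalities
for sums of empirical divergences, such as those of \cite{kk}, suggest how to repair the
exponent in \eqref{eq:gl}, but they do not act on the union bound that produces $n^2$. We
know of no published distribution-free bound for PML sharper than \eqref{eq:gl}, and of no
corresponding lower bound.

In this article we determine the worst-case probability of over-estimation for PML. For
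$\delta$ between $\frac12\log n$ and $n^{1/5}$ it equals
\[
\min\{1,\ n\,\delta^{|A|/2+1}e^{-\delta}\}
\]
up to powers of $\log\delta$. This gives the first two terms of the critical penalty. The second
term is what decides the behaviour of BIC on three letters, where its penalty is exactly
$\log n$.

The upper bound rests on deviation inequalities that are proportional to the \emph{expected
number of visits} to a context. They can be summed over all contexts at a total cost $n$. The
lower bound comes from a process that screens many contexts cheaply and returns to those in
which a fluctuation has started.

Section~\ref{sec:res} gives the definitions and the results, Section~\ref{sec:proofs} the proofs,
and Section~\ref{sec:disc} some comments. The deviation inequalities are proved in
Appendix~A, and the estimate needed for the lower bounds in Appendix~B.

\section{Notations and results}\label{sec:res}

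The alphabet $A$ has $q\ge2$ letters, and we set
\[
\kappa=q/2+1 .
\]
The letters $c$ and $C$ denote positive constants that depend only on $q$ and may change from
line to line. For laws $\mu,\theta$ on $A$, $D(\mu;\theta)$ is the Kullback--Leibler divergence
and $h^2(\mu,\theta)=\sum_a(\sqrt{\mu(a)}-\sqrt{\theta(a)})^2$. Recall that
$h^2(\mu,\theta)\le D(\mu;\theta)\le\sum_a(\mu(a)-\theta(a))^2/\theta(a)$.

We write $s\preceq w$ when the word $s$ is a suffix of the finite or left-infinite sequence $w$.
A \emph{tree} is a set of sequences, its \emph{leaves}, none of which is a proper suffix of
another. The proper suffixes of the leaves are the \emph{internal nodes}. We write
$T\preceq T'$ when every leaf of $T$ is a leaf or an internal node of $T'$.

Let $(X_t)_{t\in\mathbb Z}$ be a stationary process on $A$ and $\F_t=\sigma(X_u,u\le t)$. The
\emph{past} of time $t$ is $X_{-\infty}^{t-1}$. Consider the words $s$ of positive probability
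for which there is a law $p(\cdot|s)$ such that
\begin{equation}\label{eq:context}
\P(X_t=a\mid\F_{t-1})=p(a|s)\quad\text{a.s. on }\{s\preceq X_{-\infty}^{t-1}\},\qquad a\in A.
\end{equation}
Such a word is a \emph{finite context} if none of its proper suffixes has this property. A
left-infinite sequence is an \emph{infinite context} if its finite suffixes have positive
probability and none of them is a context. The contexts form the tree $T_0$.

The set of \emph{visits} to a word $w$ is $I(w)=\{t\ge1: w\preceq X_{-\infty}^{t-1}\}$. Let
$N_t(w)=|I(w)\cap[1,t]|$, and let $\ph_t(\cdot|w)$ be the empirical law of the letters $X_u$,
$u\in I(w)\cap[1,t]$.

\begin{definition}
A \emph{split} of $w$ at time $t$ is a finite set $S$ of words with suffix $w$ such that the
classes $I(v)\cap[1,t]$, $v\in S$, are non-empty, are disjoint, and cover $I(w)\cap[1,t]$. Its
\emph{gain} is
\[
G=\sum_{v\in S}N_t(v)\,D\bigl(\ph_t(\cdot|v);\ph_t(\cdot|w)\bigr).
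\]
\end{definition}

\subsection{The penalized maximum likelihood criterion}

Fix penalties $f(t)>0$ and depth bounds $d(t)\in\mathbb N\cup\{\infty\}$. The candidate trees at
time $t$ are the splits of the empty word whose leaves have length at most $d(t)$. As in
\cite{ct,gl}, only words that occur in the sample are counted as leaves. As in \cite{gl}, the
$d(t)$ symbols before time $1$ are observed. The estimator $\Th_t$ maximizes
\[
\sum_{w\in T}N_t(w)\sum_{a\in A}\ph_t(a|w)\log\ph_t(a|w)\;-\;|T|\,f(t)
\]
over the candidate trees. Replacing a leaf by a split $S$ of gain $G$ changes this criterion
by $G-(|S|-1)f(t)$. Ties are resolved in favour of pruning, as in the recursive algorithm of
\cite{ct,gl}, so that pruning $\Th_t$ at an internal node strictly lowers the criterion. BIC
corresponds to $f(t)=\frac{q-1}2\log t$.

\emph{Over-estimation} is the event $\Th_t\npreceq T_0$. Almost surely, it occurs exactly when
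some finite context is an internal node of $\Th_t$.

\subsection{Results}

The first theorem is the improvement of \eqref{eq:gl}.

\begin{theorem}\label{th:upper}
For every stationary process, all sequences $f$ and $d$, every $n\ge1$ and every $\delta\ge2$,
\[
\P\bigl(\text{there is }t\le n\text{ with }f(t)\ge\delta\text{ and }\Th_t\npreceq T_0\bigr)
\;\le\; C\,n\,\delta^{\kappa}(\log\delta)\,e^{-\delta}.
\]
\end{theorem}

The second shows that none of the factors $n$, $\delta^\kappa$ and $e^{-\delta}$ can be improved,
even for processes of finite memory. Put
\[
\pi(\delta)=\delta^{\kappa}(\log\delta)^{-3q/2}e^{-\delta}.
\]

\begin{theorem}\label{th:lower}
Let $n\ge C$ and $\frac12\log n\le\delta\le n^{1/5}$. There is a stationary ergodic process
with a finite context tree such that, whenever $f(n)\le\delta$ and $d(n)\ge25\delta$,
\[
\P(\Th_n\npreceq T_0)\;\ge\;(1-Cn^{-1/5})\bigl(1-e^{-c\,n\,\pi(\delta)}\bigr).
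\]
\end{theorem}

The third identifies the critical penalties. Let $F_\gamma(n)=\log n+\gamma\log\log n$. The
suprema below are over all stationary ergodic processes on $A$.

\begin{theorem}\label{th:critical}
\begin{enumerate}
\item Suppose that $f(n)\ge F_\gamma(n)$ for large $n$, and let $d$ be arbitrary.
If $\gamma>\kappa$, then $\sup_\P\P(\Th_n\npreceq T_0)\to0$.
If $\gamma>\kappa+1$, then for every stationary process $\Th_n\preceq T_0$ eventually almost
surely.
\item Suppose that $f(n)\le F_\gamma(n)$ and $d(n)\ge50\log n$ for large $n$.
If $\gamma<\kappa$, then $\sup_\P\P(\Th_n\npreceq T_0)\to1$.
If $\gamma<\kappa+1$, then for a stationary ergodic process that depends only on $A$, almost
surely $\Th_n\npreceq T_0$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

The BIC penalty is at most $F_0(n)$ for $q\le3$ and at least $\frac32\log n$ for $q\ge4$. This
gives the following dichotomy.

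\begin{cor}\label{cor:bic}
Let $\Th_n$ be the BIC estimator with $50\log n\le d(n)\le\infty$. If $|A|\ge4$, then
$\Th_n\preceq T_0$ eventually almost surely for every stationary process, and the worst-case
probability of over-estimation tends to $0$. If $|A|\le3$, this probability tends to $1$, and
some stationary ergodic process is almost surely over-estimated infinitely often.
\end{cor}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:upper}}

We may assume that $\delta\ge\log n$ and that $\delta$ exceeds a large constant, since otherwise
the bound is trivial. If a finite context $s$ is an internal node of $\Th_t$ and $f(t)\ge\delta$,
then the leaves with suffix $s$ form a split with $m$ elements and gain $G>(m-1)\delta$. In
particular $m\ge2$. Let $O_s$ be the event that $s$ has such a split at some time $t\le n$. We
prove that
\begin{equation}\label{eq:local}
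\P(O_s)\le C\,\E[N_n(s)]\,\delta^\kappa(\log\delta)\,e^{-\delta}.
\end{equation}
A past has at most one context as a suffix, so $\sum_sN_n(s)\le n$, and the theorem follows.

Fix $s$ and write $p=p(\cdot|s)$, $I=I(s)\cap[1,n]$ and $\bar N=\E|I|$. For every split $S$ of
$s$ at time $t$,
\begin{equation}\label{eq:pyth}
H:=\sum_{v\in S}N_t(v)D\bigl(\ph_t(\cdot|v);p\bigr)
=G+N_t(s)D\bigl(\ph_t(\cdot|s);p\bigr)\ge G.
\end{equation}
We shall describe a split by the order in which its branchings appear, rather than by its
words.

\medskip\noindent\emph{Records.}
For $K\subset I$, let $\ell_t(K)$ be the length of the longest common suffix of the pasts of
the times in $K\cap[1,t]$. It is $\infty$ if these pasts all coincide or if there are none. A
\emph{record} of $K$ is a time $t$ with $\ell_t(K)<\ell_{t-1}(K)$, and its \emph{value} is
$\ell_t(K)$. The next lemma uses the familiar fact that overlapping occurrences of a word
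force a period.

\begin{lemma}\label{lem:records}
Every $K\subset I$ has at most $4\sqrt n$ records.
\end{lemma}

\begin{proof}
Let $t_1<\dots<t_r$ be the records and $\ell_1>\dots>\ell_r$ their values. Put
$y_i=X_{\min K-i}$. Then $X_{t_j-i}=y_i$ for $1\le i\le\ell_j$, and this fails for
$i=\ell_j+1$. For $j\ge2$ let $g_j=t_j-t_{j-1}$.

Suppose that $g_j\le\ell_j$. For $g_j<i\le\ell_j+1$ we have
$X_{t_j-i}=X_{t_{j-1}-(i-g_j)}=y_{i-g_j}$. So $\ell_j+1$ is the least $i>g_j$ with
$y_i\ne y_{i-g_j}$, and $g_j$ determines $\ell_j$. The gaps of this kind are therefore
distinct. The other gaps are bounded below by the distinct positive integers $\ell_j+1$. Since
all the gaps sum to at most $n$, there are at most $\sqrt{2n}$ of each kind. Hence
$r\le1+2\sqrt{2n}\le4\sqrt n$.
\end{proof}

\noindent\emph{Schemes.}
Call $K\subset I$ \emph{predictable} if $\{t\in K\}\in\F_{t-1}$ for all $t$. For $j\ge1$ we
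divide a predictable set $K$ into predictable sets $K^{j,1},\dots,K^{j,q}$. The elements before
the $j$-th record go to $K^{j,1}$; if there is no such record, all elements do. If this record
has value $\ell$, then the record and all later elements $u$ are classified according to the
letter $X_{u-\ell-1}$. The letters are numbered in their order of first appearance along $K$.
In particular, the letter shared by the elements before the record has number $1$.

A \emph{scheme} is a rooted ordered tree in which each internal vertex has between $2$ and $q$
children and carries an integer label in $[1,4\sqrt n]$. Attach $I$ to the root. If a vertex
has set $K$ and label $j$, attach $K^{j,i}$ to its $i$-th child. A scheme with $m\ge2$ leaves
thus yields disjoint predictable sets $I_1,\dots,I_m$, listed from left to right. The first
$j$ elements of $K$ always lie in $K^{j,1}$. Hence $I_1$ contains the first $M$ elements of
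$I$, where $M$ is the smallest label of the scheme.

The classes of any split of $s$ at time $t$ with $m\ge2$ elements are the sets $I_i\cap[1,t]$
of some scheme. To see this, suppose that $K\cap[1,t]$ is a union of at least two classes. The
words defining these classes are longer than $\ell=\ell_t(K)$, for otherwise one class would
contain all of $K\cap[1,t]$. So $\ell$ is finite and $X_{u-\ell-1}$ is constant on each class.
Let $j$ be the number of records of $K$ up to time $t$; it is an allowed label by
Lemma~\ref{lem:records}. The sets $K^{j,i}\cap[1,t]$ are unions of classes, and the non-empty
ones are the first $r$ of them for some $r\ge2$. Starting from $K=I$ and iterating gives the
scheme. Note also that $|I_1\cap[1,t]|\ge M$, because $I$ has at least $M$ records up to time
$t$.

There are at most $16^m$ shapes with $m$ leaves, and each has at most $m-1$ labels. Bounding
$1/M$ by the sum of the reciprocals of the labels, we get
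\[
\sum_{\text{schemes with $m$ leaves}}\frac1M
\le16^m\,m\,(4\sqrt n)^{m-2}\bigl(1+\log(4\sqrt n)\bigr)\le\delta^{Cm}e^{(m-2)\delta/2}.
\]
Proposition~\ref{prop:many} now gives, for every $z>0$,
\begin{equation}\label{eq:msplit}
\P(\text{at some }t\le n,\ s\text{ has a split with $m$ elements and }H>z)
\le\bar N\,\delta^{Cm}e^{(m-2)\delta/2}e^{-z+z/\delta}.
\end{equation}

\noindent\emph{Conclusion.}
By \eqref{eq:pyth} and \eqref{eq:msplit} with $z=(m-1)\delta$, the splits with $m\ge3$
contribute to $\P(O_s)$ at most
\[
\bar Ne^{-\delta}\sum_{m\ge3}\delta^{Cm}e^{-(m-2)\delta/2}\le\bar Ne^{-\delta}.
\]
By \eqref{eq:msplit} again, the splits with $m=2$ and $H>2\delta$ contribute at most
$\bar Ne^{-\delta}$.

There remain the splits with $m=2$, $G>\delta$ and $H\le2\delta$. We may take $t\in I$, since
nothing changes between visits. Let $K_j$ consist of the elements of $I$ from its $j$-th record
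up to, but not including, the next record. Put $K_j'=K_j\cap I^{j,2}$. Then $t\in K_j$ for some
$j$, and the two classes are $K'_j\cap[1,t]$ and its complement in $I\cap[1,t]$.
Theorem~\ref{th:two} bounds the probability of this last case by the right-hand side of
\eqref{eq:local}. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

Write $A=\{0,\dots,q-1\}$ and call the non-zero letters \emph{rare}. Let $L$ be a large integer,
the \emph{scale}. Put $b=L^2$, $p(0)=1-1/b$, and $p(a)=1/((q-1)b)$ for rare $a$.

\medskip\noindent\emph{An experiment.}
Letters are drawn independently from $p$ and placed in two samples. Let $N$ be the current
number of draws and $R$ the number of rare letters among them.
\begin{enumerate}
\item[0.] Draw one letter into sample 1. Stop if it is $0$.
\item[1.] Draw into sample 2 until a rare letter appears or $L$ zeros have been drawn.
\begin{itemize}
\item In the first case, move the content of sample 2 to sample 1. Stop if sample 1 now has
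$L$ rare letters, and otherwise repeat Step 1.
\item In the second case, stop if sample 1 has fewer than three rare letters, and otherwise go
to Step 2.
\end{itemize}
\item[2.] Draw into sample 2 until $N=bR$. This instant is a \emph{checkpoint}.
\item[3.] Draw into sample 1 until a rare letter appears, and return to Step 2. Stop if $L$
zeros come first.
\end{enumerate}
In all cases the experiment stops after $L^3$ draws. Step 2 always starts with $N<bR$. Let $G$
be the gain of the division into two samples, as in \eqref{eq:GH}. We say that the experiment
\emph{succeeds at level} $\delta$ if $G>\delta$ at some checkpoint. By
Proposition~\ref{prop:exp}, this has probability at least $c\,\pi(\delta)$ when
$L/8\le\delta\le L$.

\medskip\noindent\emph{Blocks.}
A \emph{block} of scale $L$ is a word of length $5L+3$ of the form
\[
U\;\phi\;V\;0\,1^L\,0\;Y .
\]
The \emph{tag} $U$ is $U_0=0^L$ or one of the words $U_j=0^{j-1}10^{L-j}$, $1\le j\le L$. The
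\emph{flag} $\phi$ is $0$ or $1$. The \emph{name} $V$ belongs to $\{00,01\}^L$. The \emph{body}
$Y$ has length $L$ and at most one rare letter. In a concatenation of blocks of any scales,
every run of ones other than the displayed ones has length at most $2$. An occurrence of
$01^L0$ therefore determines the scale and the position of its block.

In an \emph{ordinary} block the flag is $0$, and the body is written by drawing from $p$ until
a rare letter appears or the body is full. Any remaining places are filled with zeros. All
blocks with flag $0$ will be ordinary.

\medskip\noindent\emph{Cycles.}
A \emph{cycle} is a sequence of blocks with a common name $V$, chosen uniformly. It starts with
an ordinary block of tag $U_1$, and it ends there if the body is $0^L$. Otherwise the body
begins with $0^i$ followed by a rare letter, for some $0\le i<L$, and we put
\[
s=0\,V\,01^L0\,0^i,\qquad s'=1\,V\,01^L0\,0^i .
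\]
The cycle then runs the experiment, with this rare letter as the draw of Step 0. To make a
further draw, it writes ordinary blocks until one has a body beginning with $0^i$. The next
letter of that body is the draw. Draws into sample 2 use the tag $U_{j+1}$, where $j$ is the
number of rare letters in sample 1 when Step 1 was last started. Draws in Step 3 use the tag
$U_0$.

Just before it first enters Step 2, the cycle writes $2L^3$ blocks with flag $1$. Half of them
have tag $U_0$ and body $0^L$. The others have tag $U_L$ and body $0^i10^{L-i-1}$. The cycle
ends with the block in which the experiment stops, or after $4L^3$ blocks if that comes first.

A cycle has length at most $21L^4$. It reaches Step 1 with probability at most $1/L$ and Step 2
with probability at most $L^{-3}$. Once reached, Step 1 is executed at most twice on average,
and a draw takes at most two blocks on average. So the mean number of blocks is at most
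$1+4+4$, and the mean length is at most $50L$.

The first body contains a rare letter with probability at least $L/(2b)$, whereas the
experiment passes Step 0 with probability $1/b$. Given the draws, the mean number of blocks
that fail to produce a draw is at most $L^3/(L-1)$. The cycle is cut short only if this number
exceeds $L^3$, which has conditional probability at most $1/2$. Hence
\begin{equation}\label{eq:cycle}
\P(\text{a cycle of scale $L$ succeeds at level }\delta)\ge c\,L\,\pi(\delta),
\qquad L/8\le\delta\le L.
\end{equation}

Now concatenate independent and identically distributed cycles, possibly of random scale, with
finite mean length. The scale and the part of the current cycle already written form an
irreducible positive recurrent Markov chain. So the resulting process has a stationary ergodic
version. Whenever its past ends with a word of the form $s$, the next letter is drawn from
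$p$. Thus $s$ satisfies \eqref{eq:context}, and some suffix of $s$ is a finite context.

\begin{lemma}\label{lem:force}
Suppose that a cycle of scale $L\ge C$ starts at a positive time, and that its last draw up to
time $t$ is a checkpoint with $G>f(t)$. Suppose also that $f(t)\le L$, that $d(t)\ge5L+2$, and
that no other cycle meeting $[1,t]$ has the same name. Then $\Th_t\npreceq T_0$.
\end{lemma}

\begin{proof}
All visits to $s$ and $s'$ in $[1,t]$ belong to this cycle. The blocks with flag $1$ make
$\{0s',1s'\}$ a split of $s'$ with gain $2L^3\log2$. Suppose that $s'$ is not an internal node
of $\Th_t$. Then some suffix of $s'$ is a leaf. Replace this leaf by its visited children, and
continue along $s'$ until $s'$ itself has been replaced. This adds at most $5qL$ leaves and
increases the log-likelihood by at least $2L^3\log2>5qLf(t)$, a contradiction.

So $s'$ is an internal node. Since $s$ and $s'$ have the same proper suffixes, $s$ is a leaf or
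an internal node. The visits to $s$ are the draws of the experiment. For some $j<L$, the draws
in sample 1 have tags among $U_0,\dots,U_j$, and those in sample 2 have tag $U_{j+1}$. Hence
$\{0^{L-j}s,\ 10^{L-j-1}s\}$ is a split of $s$ with gain $G>f(t)$, and $s$ cannot be a leaf.
The context that is a suffix of $s$ is therefore an internal node of $\Th_t$.
\end{proof}

To prove the theorem, use the single scale $L=\lceil4\delta\rceil$, and end each successful cycle
with the block in which it first succeeds at level $\delta$. The cycles have bounded length and
begin exactly at the blocks with tag $U_1$. So the process has finite memory.

Let $m=\lfloor n/(200L)\rfloor$. By \eqref{eq:cycle}, one of the first $m$ cycles starting at
positive times succeeds with probability at least $1-e^{-cn\pi(\delta)}$. Condition on the index
of the first success. A cycle fails with probability at least $1/2$, so the preceding cycles
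are independent with mean length at most $100L$. Their total length has mean at most $n/2$ and
variance at most $CnL^4$. By Chebyshev's inequality, the successful cycle ends by time $n$
except with conditional probability $CL^4/n\le Cn^{-1/5}$.

The names are independent of the lengths and of the successes. The successful name is thus
shared with another cycle meeting $[1,n]$ with conditional probability at most
$n2^{-L}\le n^{1-2\log2}\le n^{-1/5}$. Since $5L+2\le25\delta$, Lemma~\ref{lem:force} with $t=n$
completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:critical}}

The two statements on $\sup_\P$ follow from Theorems~\ref{th:upper} and~\ref{th:lower} with
$\delta=F_\gamma(n)$.

Let $\gamma>\kappa+1$. Apply Theorem~\ref{th:upper} with $n=2^r$ and $\delta=F_\gamma(2^{r-1})$.
For large $r$, over-estimation at some time in $(2^{r-1},2^r]$ has probability
$O(r^{\kappa-\gamma}\log r)$. This is summable, and the Borel--Cantelli lemma gives part 1.

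Let $\gamma<\kappa+1$; we may assume $\gamma\ge0$. Concatenate independent cycles whose scale is
$2^r$ with probability proportional to $r^{-2}2^{-r}$, for $r$ larger than a constant. Here the
cycles are not ended upon success. Their mean length $\mu$ is finite. Almost surely, for large
$m$, the $m$-th cycle starting at a positive time lies in $[m,2\mu m]$.

Let $\delta_m=F_\gamma(2\mu m)$ and let $L_m$ be the power of two in $[4\delta_m,8\delta_m)$. Let
$E_m$ be the event that the $m$-th cycle has scale $L_m$ and succeeds at level $\delta_m$. These
events are independent. By \eqref{eq:cycle}, for large $m$,
\[
\P(E_m)\ge\frac{c\,\pi(\delta_m)}{(\log L_m)^2}
\ge\frac{c\,(\log m)^{\kappa-\gamma}}{m\,(\log\log m)^{3q/2+2}} .
\]
The series diverges, so almost surely infinitely many $E_m$ occur. The probability that the
$m$-th cycle has scale $L_m$ and repeats the name of one of the $m$ cycles before it is at most
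$m2^{-L_m}\le m^{1-4\log2}$, which is summable. Finally, for large $m$ and $t\in[m,2\mu m]$ we
have $f(t)\le\delta_m\le L_m$ and $d(t)\ge50\log m\ge5L_m+2$. So Lemma~\ref{lem:force} applies at
infinitely many checkpoints. \qed

\section{Discussion}\label{sec:disc}

A penalty slightly above $\log n$ protects the whole PML tree against spurious branches, for
every stationary process. The size of the alphabet enters only in the second-order term. The
proofs show that the worst case comes from splits into two leaves. Informally, the exponent
$\kappa$ has three sources. The $q-1$ free parameters of a transition law contribute $(q-1)/2$.
The freedom to share visits adaptively between the two leaves contributes $1/2$. The freedom
to choose when the branching appears contributes $1$.

Corollary~\ref{cor:bic} is compatible with the consistency theorems of \cite{ct,td}, because the
contexts over-estimated in our example have lengths tending to infinity. The lower bounds use
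the convention of \cite{ct,gl} that unvisited leaves are not penalized.

Some questions remain open. The upper and lower bounds differ by a power of $\log\delta$, so the
boundary values $\gamma=\kappa$ and $\gamma=\kappa+1$ are not settled. Unlike those in
\eqref{eq:gl}, our constants have not been made explicit. Finally, Theorem~\ref{th:upper}
concerns PML only. Its proof uses the fact that every branching below a context is penalized,
and we do not claim it for the algorithm Context.

\appendix
\section*{Appendix A: Martingale deviation inequalities}
\setcounter{section}{1}\setcounter{equation}{0}

Fix a finite context $s$, and keep the notation $p$, $I$ and $\bar N=\E|I|$ of Section 3.1.
Throughout, $\delta\ge\max\{2,\log n\}$, and all laws are supported in the support of $p$. We use
exponential martingales and peeling as in \cite{gl,garivier13}, and products of martingales
over several samples as in \cite{kk}.

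A \emph{tilt} is a sequence of $\F_{t-1}$-measurable laws $\theta_t$. By \eqref{eq:context},
\[
W_t=\prod_{u\in I,\,u\le t}\frac{\theta_u(X_u)}{p(X_u)}
\]
is a martingale of mean one. Let $\Q=W_n\cdot\P$. If $E_t\in\F_t$ and $W_t\ge e^z$ on $E_t$, then
decomposing according to the first $t$ for which $E_t$ occurs gives
\begin{equation}\label{eq:change}
\P\Bigl(\bigcup_{t\le n}E_t\Bigr)\le e^{-z}\,\Q\Bigl(\bigcup_{t\le n}E_t\Bigr).
\end{equation}
Rather than bounding the last probability by one, we use the following lemma. It is in the
spirit of Wald's lower bounds on the expected size of a sequential test \cite{wald}.

\begin{lemma}\label{lem:survival}
Let $K\subset I$ be predictable and let $M\ge1$ be an integer. Suppose that two tilts agree on
$I\setminus K$, and that $h^2(\theta_t,\theta'_t)\le\eta$ at the first $M$ elements of $K$. Then
\[
\E_{\Q'}\bigl[|K|\wedge M\bigr]\le4(1+2M\eta)\,\E_{\Q}\bigl[|K|\wedge M\bigr].
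\]
\end{lemma}

\begin{proof}
We may assume $\eta>0$. Let $\tau_j$ be the $j$-th element of $K$, or $n+1$ if there is none.
Then $\tau_j-1$ is a stopping time and $\{\tau_j\le n\}\in\F_{\tau_j-1}$. Put
$a_j=\Q(\tau_j\le n)$, $a'_j=\Q'(\tau_j\le n)$ and $Z_t=\sqrt{W_tW'_t}$. We have
\[
\E[Z_t\mid\F_{t-1}]=Z_{t-1}\bigl(1-\tfrac12h^2(\theta_t,\theta_t')\mathbf 1\{t\in K\}\bigr).
\]
The triangle inequality in $L^2(\P)$, optional stopping and the Cauchy--Schwarz inequality give,
for $j\le M$,
\[
\Bigl(\sqrt{a'_j}-\sqrt{a_j}\Bigr)^2\le2-2\,\E Z_{\tau_j-1}
\le\eta\sum_{i<j}\E[Z_{\tau_i-1};\,\tau_i\le n]\le\eta\sum_{i<j}\sqrt{a_ia_i'} .
\]
Let $m=\min\{M,1+\lfloor1/(2\eta)\rfloor\}$, $\Sigma=\sum_{j\le m}a_j$ and
$\Sigma'=\sum_{j\le m}a'_j$. Then $a_1'=a_1$, and $a_j'\le2a_j+2\eta\sqrt{\Sigma\Sigma'}$ for
$2\le j\le m$. Summing gives $\Sigma'\le2\Sigma+\sqrt{\Sigma\Sigma'}$, so $\Sigma'\le4\Sigma$.
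Since $a'_j$ is non-increasing, $\sum_{j\le M}a_j'\le(M/m)\Sigma'\le4(1+2M\eta)\Sigma$.
\end{proof}

The tilts will be obtained by rounding square roots of empirical laws.

\begin{lemma}\label{lem:round}
Let $\mu$ be a law and $0<N\le J$. Put $u_a=\lceil\sqrt{J\mu(a)}\,\rceil$ and
$\theta^u(a)=u_a^2/\|u\|^2$. Then $\theta^u$ has the same support as $\mu$, and
\[
N\sum_a\mu(a)\log\frac{\theta^u(a)}{p(a)}\ge ND(\mu;p)-4q,\qquad
Nh^2(\theta^u,p)\le2ND(\mu;p)+8q .
\]
\end{lemma}

\begin{proof}
Put $x_a=J\mu(a)$. Summing over the support of $\mu$ and using $\log y\le y-1$ twice,
\[
JD(\mu;\theta^u)\le\sum_a\Bigl(x_a\log\frac{x_a}{u_a^2}+u_a^2-x_a\Bigr)
\le\sum_a\frac{(u_a^2-x_a)^2}{u_a^2}\le4q .
\]
Both claims follow, the second by the triangle inequality for $h$.
\end{proof}

\begin{prop}\label{prop:many}
Let $I_1,\dots,I_m$ be disjoint predictable subsets of $I$, where $I_1$ contains the first $M$
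elements of $I$ (all of them if $|I|<M$). At time $t$, let $N_i$ and $\ph_i$ be the size and the
empirical law of the sample $(X_u)_{u\in I_i,u\le t}$. For $z>0$, the probability that at some
time $t\le n$ all the samples are non-empty, $N_1\ge M$ and $\sum_iN_iD(\ph_i;p)>z$ is at most
\[
\delta^{Cm}e^{-z+z/\delta}\,\bar N/M .
\]
\end{prop}

\begin{proof}
At such a time let $y_i=1+\lfloor N_iD(\ph_i;p)\rfloor$. Let $J_i$ be the power of two in
$[N_i,2N_i)$, and let $u_i$ be obtained from $\ph_i$ and $J_i$ as in Lemma~\ref{lem:round}. Then
$\|u_i-\sqrt{J_ip}\|\le\sqrt q+\sqrt{2y_i}$, and $J_i$ takes at most $C\delta$ values. Given
$y_i$, the vector $u_i$ therefore lies in a deterministic set of size at most
$C\delta y_i^{q/2}$.

Fix possible values of all the $y_i$ and $u_i$. Tilt by $\theta^{u_i}$ on $I_i$ and by $p$
elsewhere. At the time considered, $\log W_t\ge\sum_i(y_i-1-4q)$. Also
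$Mh^2(\theta^{u_1},p)\le2y_1+8q$, so Lemma~\ref{lem:survival} with $K=I$ gives
$\Q(|I|\ge M)\le Cy_1\bar N/M$. By \eqref{eq:change}, the probability in the statement is at most
\[
\frac{\bar N}M\sum_{y_1+\dots+y_m>z}\ \prod_{i=1}^mC\delta\,y_i^{q/2+1}e^{-y_i}
\le\frac{\bar N}M\,e^{-z+z/\delta}\Bigl(C\delta\sum_{y\ge1}y^{q/2+1}e^{-y/\delta}\Bigr)^m .
\]
The expression in parentheses is at most $\delta^C$.
\end{proof}

For two samples we need the exact power of $\delta$. Two non-empty samples are summarized by
their \emph{table} $(N_{ia})_{i\in\{1,2\},a\in A}$ of letter counts. Let $N_i$ be its row sums,
$N_{\cdot a}$ its column sums and $N$ its total. Put $\ph_i(a)=N_{ia}/N_i$,
$\ph(a)=N_{\cdot a}/N$, and
\begin{equation}\label{eq:GH}
G=\sum_iN_iD(\ph_i;\ph),\qquad x=ND(\ph;p),\qquad H=\sum_iN_iD(\ph_i;p)=G+x.
\end{equation}

\begin{theorem}\label{th:two}
Let $K_1,K_2,\dots$ be disjoint predictable sets, each made of consecutive elements of $I$, and
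let $K'_j\subset K_j$ be predictable. At a time $t\in K_j$, divide the letters $X_u$,
$u\in I\cap[1,t]$, into sample 2 (those with $u\in K_j'$) and sample 1 (the others). The
probability that at some such time both samples are non-empty, $G>\delta$ and $H\le2\delta$ is at
most
\[
C\,\bar N\,\delta^{\kappa}(\log\delta)\,e^{-\delta}.
\]
\end{theorem}

\begin{proof}
We consider only tables with $N\le n$, $G>\delta$ and $H\le2\delta$. They satisfy $x\le\delta$.
The \emph{rank} of a table is the least integer $k\ge0$ such that $N_1\wedge N_2\le2^k\delta$. A
pair of laws $(\theta_1,\theta_2)$ \emph{fits} a table at level $z$ if
\[
\sum_{i,a}N_{ia}\log\frac{\theta_i(a)}{p(a)}\ge z
\qquad\text{and}\qquad N_ih^2(\theta_i,p)\le4\delta+8q\quad(i=1,2).
\]

\noindent\emph{Step 1: a single pair.}
We claim that for fixed $\theta_1,\theta_2,k$ and $z$,
\begin{equation}\label{eq:pair}
\P\bigl(\text{a table of rank $k$ fitted by $(\theta_1,\theta_2)$ at level $z$ occurs}\bigr)
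\le C\,2^{-k}\delta\,e^{-z}\bar N .
\end{equation}
The tables in question form a finite deterministic set, which we may assume non-empty. Over
this set, let $J$ be the largest value of $N_1$ and $M$ the smallest value of $N_1\wedge N_2$.
Then $M\le J$, $Jh^2(\theta_1,p)\le C\delta$ and $Mh^2(\theta_1,\theta_2)\le C\delta$. It follows
that
\[
M^{-1}+h^2(\theta_1,\theta_2)\le C2^{-k},
\]
trivially if $k=0$, and because $M>2^{k-1}\delta$ otherwise.

Let $\tilde K_j=K_j$ if at most $J$ elements of $I$ precede $K_j$, and $\tilde K_j=\emptyset$
otherwise. This set is predictable. Let $\Q_0$ correspond to the constant tilt $\theta_1$. Let
$\Q_j$ correspond to the tilt equal to $\theta_2$ on $K'_j\cap\tilde K_j$ and to $\theta_1$
elsewhere. If one of our tables occurs at a time in $K_j$, then $\tilde K_j=K_j$, $|K_j|\ge M$,
and the martingale of $\Q_j$ is at least $e^z$ at that time. By \eqref{eq:change}, Markov's
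inequality and Lemma~\ref{lem:survival}, this event has probability at most
\[
e^{-z}\,\Q_j(|\tilde K_j|\ge M)\le C2^{-k}e^{-z}\,\E_{\Q_0}\bigl[|\tilde K_j|\wedge M\bigr].
\]
The first $M$ elements of each $\tilde K_j$ are among the first $2J$ elements of $I$. Hence
$\sum_j(|\tilde K_j|\wedge M)\le|I|\wedge2J$. A second application of Lemma~\ref{lem:survival}
gives $\E_{\Q_0}[|I|\wedge2J]\le C\delta\bar N$. This proves \eqref{eq:pair}.

\medskip
It remains to count the pairs needed to fit all tables of rank $k$. This deterministic problem
is symmetric in the two rows. At the cost of a factor $2$, we assume $N_1\le N_2$. Put
$B=2^k\delta$, so that $N_1\le B$.

\medskip\noindent\emph{Step 2: tables with $N_{1a}\le N_{\cdot a}/(\delta B)$ for all $a$.}
Sums are over the non-empty columns. Here
$\Sigma:=\sum_aN_{1a}^2/N_{\cdot a}\le1/\delta$. Write
\[
G=N_1D(\ph_1;p)+\sum_aN_{1a}\log\frac{p(a)}{\ph(a)}+N_2D(\ph_2;\ph).
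\]
By $\log y\le2(\sqrt y-1)$ and the Cauchy--Schwarz inequality, the middle term is at most
$2\sqrt{\Sigma\,Nh^2(\ph,p)}\le2$. Since $\ph_2-\ph=-(N_1/N_2)(\ph_1-\ph)$, the last term is at
most
\[
\frac{N_1^2}{N_2}\sum_a\frac{(\ph_1(a)-\ph(a))^2}{\ph(a)}\le\frac N{N_2}\,\Sigma\le1 .
\]
Thus $N_1D(\ph_1;p)\ge\delta-3$. Let $u_a=\lceil\sqrt{B\ph_1(a)}\,\rceil$. By
Lemma~\ref{lem:round}, the pair $(\theta^u,p)$ fits the table at level $\delta-3-4q$.

We have $Bh^2(\ph_1,p)\le4\delta$. For $k=0$ this follows from $h^2\le2$, and for $k\ge1$ from
$B<2N_1$ and $H\le2\delta$. So $\|u-\sqrt{Bp}\|\le C\sqrt\delta$, and $C\delta^{q/2}$ pairs
suffice. By \eqref{eq:pair}, summed over $k$, the tables of this step contribute at most
$C\bar N\delta^\kappa e^{-\delta}$.

\medskip\noindent\emph{Step 3: the other tables.}
Group them according to $y=1+\lfloor x\rfloor\le\delta+1$. Let $J$ now be the power of two in
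$[N,2N)$, and put
\[
v_{ia}=\sqrt{JN_{ia}/N},\qquad u_{ia}=\lceil v_{ia}\rceil,\qquad g_i=\sqrt{JN_i/N}.
\]
By Lemma~\ref{lem:round} and the identity $H=G+x$, the pair $(\theta^{u_1},\theta^{u_2})$ fits
the table at level $\delta+y-1-8q$. For given $k$ and $y$, we count first the values of $J$ and
then those of $u$.

Some letter $a$ has $N_{1a}>N_{\cdot a}/(\delta B)$, and hence $1\le N_{\cdot a}\le\delta B^2$.
The function $\psi(r)=r-1-\log r$ is non-negative and satisfies $\psi(r)\ge|\log r|-1$. Moreover
$x\ge\sum_{a'}N_{\cdot a'}\psi(Np(a')/N_{\cdot a'})$, the sum being over the non-empty columns.
Therefore $|\log(Np(a))|\le y+1+\log(\delta B^2)$. Taking the union over $a$, we see that $J$
takes at most $C(y+k+\log\delta)$ values.

Fix $J$. The bounds $H\le2\delta$ and $x\le y$ give
\[
\sum_{i,a}\bigl(v_{ia}-g_i\sqrt{p(a)}\bigr)^2\le4\delta,\qquad
\sum_a\Bigl(\sqrt{v_{1a}^2+v_{2a}^2}-\sqrt{Jp(a)}\Bigr)^2\le2y .
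\]
The point $(g_1,g_2)$ lies on the circle of radius $\sqrt J$ and satisfies
$0\le g_1\le\min\{g_2,\sqrt{2B}\}$. It thus lies on a fixed arc of length at most $2\sqrt B$,
which we cut into at most $C2^{k/2}$ pieces of length at most $\sqrt\delta$.

Fix a piece and a letter $a$. By the first inequality, the lattice point $(u_{1a},u_{2a})$ lies
in a fixed disc of radius $C\sqrt\delta$. By the second, it is within $C\sqrt y$ of a fixed
circle. The part of a circle inside a disc of radius $r$ has length at most $2\pi r$, and
$y\le\delta+1$. So there are at most $C\sqrt{\delta y}$ such lattice points.

Altogether $C(y+k+\log\delta)\,2^{k/2}(\delta y)^{q/2}$ pairs suffice. By \eqref{eq:pair}, the
tables of this step contribute at most
\[
C\bar N\delta^{q/2+1}e^{-\delta}\sum_{k\ge0}\sum_{y\ge1}(y+k+\log\delta)\,2^{-k/2}y^{q/2}e^{-y}
\le C\bar N\delta^\kappa(\log\delta)\,e^{-\delta}.\qedhere
\]
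\end{proof}

\section*{Appendix B: A lower bound for the two-sample experiment}
\setcounter{section}{2}\setcounter{equation}{0}

Step 1 of the experiment of Section 3.2 restarts the second sample repeatedly, much as Page's
procedure \cite{page} restarts a sequential test. That scanning over change points multiplies
false alarm rates by a power of the threshold is well known; see \cite{sv}.

We use the cycle lemma \cite{dm} in the following form. Suppose that $m$ integers, each at most
$1$, have sum $r>0$. Then exactly $r$ of their $m$ cyclic shifts have partial sums that first
reach $r$ at the last step.

\begin{prop}\label{prop:exp}
If $L\ge C$ and $L/8\le\delta\le L$, the experiment succeeds at level $\delta$ with probability
at least $c\,\pi(\delta)$.
\end{prop}

\begin{proof}
We use the notation \eqref{eq:GH} and write $R_i$ for the number of rare letters in row $i$. Put
$k=q-1$ and $\nu=\delta/(k\log(b/4))$. As $L\to\infty$, we have $\nu=o(L)$ and
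$\nu/\log b\to\infty$.

\medskip\noindent\emph{Step 1: a family of tables.}
Choose the rare columns so that
\[
\nu<N_{1a}\le\nu+\frac\nu{\log b}\ \ (a\ge1),\qquad 3\nu\le N_{\cdot1}\le4\nu,\qquad
N_{\cdot1}\le N_{\cdot a}\le N_{\cdot1}+\sqrt\nu\ \ (a\ge2).
\]
There are at least $c(\nu/\log b)^k\nu^{(k+1)/2}$ choices. For each of them, the rare entries lie
in $[\nu,4\nu]$ and $R\le5R_1$. Impose $N=bR$. Then $\ph(0)=p(0)$ and
\[
x\le\sum_{a\ge1}\frac{(N_{\cdot a}-R/k)^2}{R/k}\le k .
\]
The table is now determined by $N_1$. We take $N_1\in[2R_1,C_0R_1]$, for an integer $C_0=C_0(q)$
chosen below. For large $L$, all entries are positive, $N_1\le L$, $R<L$ and
$bR_2\le N_2\le bR$.

If $N_1=2R_1$, merging the rare letters into one gives
$G\ge N_1D(\ph_1;\ph)\ge R_1\log(b/4)>\delta$. In general, since $\log(1/p(0))\le2/b$,
\[
G\le H\le R_1\log\frac{kbR_1}{N_1}+R_2\log k+2R\le\delta+C\nu-R_1\log\frac{N_1}{R_1},
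\]
where $C$ does not depend on $C_0$. So $G\le\delta$ at $N_1=C_0R_1$ if $C_0$ is large enough. As
a function of the real variable $N_1\in[2R_1,C_0R_1]$, the gain has derivative
$\log(N_{10}/N_1)-\log(N_{20}/N_2)\ge-\log2$. Hence some integer $N_1$ gives
$\delta<G\le\delta+\log2$. We keep one such table for each choice of the rare columns. It
satisfies $H\le\delta+C$.

\medskip\noindent\emph{Step 2: runs leading to a given table.}
Let $y^1$ be a word with the letter counts of row 1 that begins and ends with a rare letter.
Such words form a fraction $R_1(R_1-1)/(N_1(N_1-1))\ge c$ of all words with these counts. Let
$\Delta_i$ be $bi$ minus the position of the $i$-th rare letter of $y^1$. Since $N_1\le L$,
\[
L<\Delta_1<\dots<\Delta_{R_1}=\Delta:=bR_1-N_1 .
\]

To a word $y^2$ with the letter counts of row 2, associate the walk with step $1$ for a zero and
step $1-b$ for a rare letter. This walk ends at $N_2-bR_2=\Delta$. We require that $y^2$ begin
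with $L$ zeros and that its walk first reach $\Delta$ at the last step. By the cycle lemma, the
fraction of words satisfying both conditions is at least
\[
\Bigl(1-\frac{LR_2}{N_2}\Bigr)\frac{\Delta-L}{N_2-L}\ge c .
\]

Given $y^1$, $y^2$ and $j\in\{3,\dots,R_1\}$, form a sequence of $N$ draws as follows. Read $y^1$
up to its $j$-th rare letter. Read $y^2$ until its walk first reaches $\Delta_j$. Read $y^1$ up
to its next rare letter, then $y^2$ until its walk first reaches $\Delta_{j+1}$, and so on.

On this sequence, the experiment leaves Step 1 after the first $L$ letters of $y^2$. From then
on, whenever sample 1 ends at the $i$-th rare letter of $y^1$, the current value of $N-bR$ is
the position of the walk minus $\Delta_i$. The experiment therefore switches between the samples
exactly as we did, and it reaches the given table at a checkpoint. The triple $(y^1,y^2,j)$ can
be read from the run, so distinct triples give distinct sequences.

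By Stirling's formula, the table occurs at a checkpoint with probability at least
\[
c\,(R_1-2)\prod_{i=1,2}\Bigl(N_i!\prod_a\frac{p(a)^{N_{ia}}}{N_{ia}!}\Bigr)
\ge c\,\nu\,e^{-H}\prod_{i=1,2}\prod_{a\ge1}N_{ia}^{-1/2}\ge c\,\nu^{1-k}e^{-\delta}.
\]

\noindent\emph{Step 3: conclusion.}
Summing over the tables, the expected number of checkpoints with $G>\delta$ is at least
\[
c\,\nu^{(k+3)/2}(\log b)^{-k}e^{-\delta}\ge c\,\pi(\delta),
\]
because $(k+3)/2=\kappa$ and $\kappa+k=3q/2$. After any checkpoint, another one occurs with
conditional probability at most $L/b\le1/2$. This expected number is therefore at most twice
the probability of success.
\end{proof}

\end{document}
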